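# DYNAMIC STARVATION WITHOUT EXCITATION: FROM KERNEL LOWER BOUNDS TO SHARP RATES AT DEGENERATE MINIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fast shortcut subnetwork can fit the training data before a causal subnetwork has learned anything. The Dynamic Starvation Theorem proves that this effect is permanent, assuming an additive readout, isotropic loss curvature, and positive lower bounds on tangent-kernel activity along the whole trajectory. We remove all three assumptions. Consider any locally Lipschitz subanalytic objective, such as that of a ReLU network or a transformer, and multiply the shortcut's kernel by $\sigma^2$. If training the shortcut alone converges to a local minimizer of the full objective, the causal parameters travel a total distance $o(1/\sigma)$ over infinite time. The exponent is optimal, and the statement is false for general $C^\infty$ objectives. For $C^2$ objectives and generic minimizers with growth order $q$, we find the **sharp rates** $\sigma^{-2}$, $\sigma^{-2}\log\sigma$ and $\sigma^{-q/(q-2)}$ for $q<4$, $q=4$ and $q>4$. Under **cross-entropy**, a homogeneous shortcut of degree greater than two that drives the loss to zero also causes permanent starvation. Our main tool is a path-length bound that is uniform over all diagonal rescalings of the parameters.

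## 1 INTRODUCTION

A network that can lower its loss through a spurious cue may never learn the intended feature, because the cue uses up the error signal (Pezeshki et al., 2021). Anonymous (2026) makes this precise beyond the frozen-kernel regime. That paper's Dynamic Starvation Theorem (DST) bounds the displacement of the causal parameters uniformly in time.

The DST assumes *persistent excitation*: at every instant, the shortcut must reduce the current error at a guaranteed rate. This is a hypothesis about the joint trajectory being studied, and it is verified there only for a scalar bilinear model. The resulting bound can be uninformative even for a linear model with two examples (Section 2.2). Uniform-in-time results for lazy training similarly require a Jacobian that is surjective or of locally constant rank (Chizat et al., 2019).

In this work, we show that starvation needs no kernel or rank condition. Our contributions are as follows:

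- We prove starvation over an infinite horizon without additivity, convexity, smoothness or excitation. The only dynamical hypothesis concerns the shortcut trained by itself.
- We obtain sharp rates in terms of the flatness of the minimum, with a transition at quartic growth. For cross-entropy with homogeneous shortcuts, we identify the threshold degree for permanent starvation.
- We prove that, near a local minimizer, the length of a gradient trajectory is at most a constant times its initial distance to that minimizer. One constant works for every diagonal rescaling of the parameters.

Section 2 sets up the problem, Section 3 states the starvation results, and Section 4 gives the path-length bound. Sections 5 and 6 discuss the results and conclude. Related work and all proofs are in the appendices.

## 2 PRELIMINARIES

### 2.1 THE BOUND UNDER PERSISTENT EXCITATION

Split the parameters as $w=(w_f,w_c)$ into a shortcut block and a causal block. Let $u(w)$ be the predictions, $\Phi$ a convex loss, and $g=\nabla\Phi(u)$ the error signal. With block Jacobians $J_f,J_c$, the *Rayleigh activities* are
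$$\hat\kappa_f=\|J_f^\top g\|^2/\|g\|^2,\qquad \hat\kappa_c=\|J_c^\top g\|^2/\|g\|^2 .$$
The DST (Anonymous, 2026, Theorem 3.1) assumes that $u$ is additive in the two blocks. Along gradient flow, it also assumes $\nabla^2\Phi=\beta(t)I$ with $\beta(t)\ge\beta>0$, together with $\hat\kappa_f\ge\kappa_f>0$, $\hat\kappa_c\ge\kappa_c>0$ and $\|J_c\|\le\bar\sigma_c$. It concludes that
$$\|w_c(T)-w_c(0)\|\le\frac{\|g(0)\|\,\bar\sigma_c}{\beta(\kappa_f+\kappa_c)}.\tag{1}$$

### 2.2 SUBNETWORK CAPACITY AND THE SHORTCUT-ONLY FLOW

We write the training objective as $\mathcal L(v,c)$, where $v=\sigma w_f$, $c=w_c$, and $\sigma\ge1$ is the shortcut's *capacity*. The capacity multiplies the shortcut's kernel, or equivalently its learning rate, by $\sigma^2$. Training starts at $(v_0,0)$, where $c(0)=0$ is a choice of origin. The initial predictions therefore do not depend on $\sigma$. When $\kappa_f$ has order $\sigma^2$, Eq. 1 gives the rate $\sigma^{-2}$.

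The scalar linear model of Anonymous (2026) has this form with $\sigma=\sigma_f$. Its bilinear readout $\sigma_fa_fb_f$ has this form with $\sigma^2=\sigma_f$, although that paper lets the initial prediction grow with $\sigma_f$.

**Assumption 2.1 (Subanalytic Objective).** The function $\mathcal L:\mathbb R^d\to[0,\infty)$ is locally Lipschitz and subanalytic.

We assume this throughout unless stated otherwise. It holds for finite compositions of analytic maps and continuous piecewise-polynomial maps. It therefore covers ReLU, pooling, attention and regularized normalization layers, with squared, Huber, hinge or cross-entropy loss on a finite dataset.

Let $\partial\mathcal L$ be the Clarke subdifferential. In the fast time $\tau=\sigma^2t$, with primes denoting $d/d\tau$, gradient flow in $w$ becomes the *joint flow*
$$v'=-\zeta_f,\qquad c'=-\sigma^{-2}\zeta_c,\qquad(\zeta_f,\zeta_c)\in\partial\mathcal L(v,c).\tag{2}$$
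A *shortcut-only flow* keeps the causal block at initialization. It solves $\bar v'=-\zeta_f$ with $\zeta\in\partial\mathcal L(\bar v,0)$ and $\bar v(0)=v_0$, and does not involve $\sigma$. Define
$$\ell_c(\sigma)=\int_0^\infty\|c'\|\,d\tau,\qquad Z=\{v:(v,0)\text{ is a local minimizer of }\mathcal L\}.$$
The path length $\ell_c$ bounds the displacement at every horizon. The set $Z$ contains every $v$ at which the shortcut achieves zero loss. If Eq. 2 has several solutions, our bounds apply to all of them.

**Example.** Take $u=(v+c,\,c)$, squared loss with target $0$, and $v_0=1$. The kernel is $\left(\begin{smallmatrix}\sigma^2+1&1\\1&1\end{smallmatrix}\right)$, and $g(0)=(1,0)$ is not an eigenvector. Hence $\hat\kappa_f+\hat\kappa_c$ tends to the smaller eigenvalue, which is at most $1$. On $[0,\infty)$, the right side of Eq. 1 is at least $\sqrt2$ for every $\sigma$. Theorem 3.1(c) below gives $\ell_c=O(\sigma^{-2})$.

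## 3 STARVATION WITHOUT EXCITATION

### 3.1 THE STARVATION BOUND

**Theorem 3.1 (Starvation Without Excitation).** *Under Assumption 2.1, the following hold.*

**(a)** *For each $v^\star\in Z$ there are $C,r>0$ such that*
$$\ell_c(\sigma)\le C\|v_0-v^\star\|/\sigma\qquad\text{for all }\sigma\ge1\text{ and }\|v_0-v^\star\|<r.$$

**(b)** *Let $v_0$ be any initialization from which every shortcut-only flow converges to a point of $Z$. Then $\ell_c(\sigma)=o(1/\sigma)$ as $\sigma\to\infty$.*

*For the remaining parts, suppose that $\mathcal L$ is $C^2$ and that the shortcut-only flow converges to $v^\star\in Z$.*

**(c)** *If this convergence is exponential, then $\ell_c(\sigma)=O(\sigma^{-2})$.*

**(d)** *There is a relatively open and dense set $Z_{\rm reg}\subseteq Z$, depending only on $\mathcal L$, with the following property. Suppose $v^\star\in Z_{\rm reg}$ and, for some $\gamma>0$ and $q\ge2$,*
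$$\mathcal L(v,0)-\mathcal L(v^\star,0)\ge\gamma\operatorname{dist}(v,Z)^q\quad\text{for }v\text{ near }v^\star.\tag{3}$$
*Then $\ell_c(\sigma)=O(R_q(\sigma))$, where*
$$R_q(\sigma)=\begin{cases}\sigma^{-2},&q<4,\\ \sigma^{-2}\log\sigma,&q=4,\\ \sigma^{-q/(q-2)},&q>4.\end{cases}$$

Thus a sufficiently fast shortcut that can finish training alone starves the other parameters forever, even if its kernel degenerates. In part (d), Eq. 3 always holds for some $q$, and $Z_{\rm reg}$ contains every isolated point of $Z$. Parts (a) and (b) also hold for gradient descent on smooth objectives (Appendix C.4).

**Proposition 3.2 (Sharpness).** *The following examples exist with additive readout and squared loss.*

**(i)** *For each rational $q\ge2$, there is an objective satisfying the hypotheses of Theorem 3.1(d) with $\ell_c(\sigma)=\Theta(R_q(\sigma))$. Consequently, part (b) cannot be improved to $O(\sigma^{-1-\varepsilon})$ for any universal $\varepsilon>0$.*

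**(ii)** *There is a $C^\infty$ objective whose shortcut-only flow converges exponentially to zero loss, but for which $\ell_c(\sigma_n)\ge1$ along a sequence $\sigma_n\to\infty$.*

By (ii), smoothness cannot replace subanalyticity in Theorem 3.1.

### 3.2 LOSS-DEPENDENT REGIMES

Cross-entropy on separable data has its infimum at infinity, so it needs a separate argument. Write
$$\mathcal L(v,c)=\sum_i\log\Big(1+\sum_{j\ne y_i}e^{-F_{ij}(v)-G_{ij}(c)}\Big),\tag{4}$$
where $F_{ij}$ and $G_{ij}$ are the contributions of the two subnetworks to the margin of example $i$ against class $j$. Both are locally Lipschitz and subanalytic.

**Proposition 3.3 (Permanent Starvation under Cross-Entropy).** *Suppose every $F_{ij}$ is positively homogeneous of degree $D>2$, and every shortcut-only flow from $v_0$ drives the loss to zero. Then $\ell_c(\sigma)=O(\sigma^{-2})$. For $D=1$ and $D=2$, there are examples satisfying the other hypotheses with $\ell_c(\sigma)=\infty$ for every $\sigma$.*

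A bias-free ReLU network of depth $D$ has degree $D$. Anonymous (2026) shows logarithmic recovery under cross-entropy for a bilinear shortcut that misclassifies some examples. Proposition 3.3 shows that there is no recovery from a sufficiently dominant shortcut of depth at least three that fits all examples.

### 3.3 THE EXCITED CASE

When the hypotheses of the DST hold for all time with $\kappa_f\propto\sigma^2$, a $C^2$ subanalytic objective falls under Theorem 3.1(c) (Appendix C.7). We also record an elementary strengthening of Eq. 1. It holds in any parametrization and does not use Assumption 2.1.

**Proposition 3.4 (Explicit Bound).** *Let $u$ be $C^1$, not necessarily additive, and let $\Phi$ be $C^2$. On $[0,T]$, suppose $\hat\kappa_f\ge\kappa_f>0$. Suppose also that either $\nabla^2\Phi=\beta(t)I$ with $\beta(t)\ge\beta>0$ throughout, or $\|g\|^2\ge2\beta(\Phi-\inf\Phi)$ throughout. Then*
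$$\int_0^T\|\dot w_c\|\,dt\le\frac{\|g(0)\|}{\beta}\,\sup_{t\le T}\frac{\sqrt{\hat\kappa_c(t)}}{\kappa_f+\hat\kappa_c(t)}\le\frac{\|g(0)\|}{2\beta\sqrt{\kappa_f}}.$$

The middle expression never exceeds the right side of Eq. 1. The last one requires nothing of the causal subnetwork.

## 4 A PATH BOUND INDEPENDENT OF THE CAPACITIES

Theorem 3.1 follows from a result in which every coordinate may have its own capacity.

**Theorem 4.1 (Uniform Path Bound).** *Let $p$ be a local minimizer of $\mathcal L$. There are $C,r>0$ with the following property. Let $\Sigma$ be any positive diagonal matrix and put $w^\star=\Sigma^{-1}p$. Every gradient flow of $w\mapsto\mathcal L(\Sigma w)$ with $\|\Sigma\|\,\|w(0)-w^\star\|<r$ satisfies*
$$\int_0^\infty\|\dot w\|\,dt\le C\|w(0)-w^\star\|,\qquad\int_0^\infty\big(\mathcal L(\Sigma w)-\mathcal L(p)\big)\,dt\le C\|w(0)-w^\star\|^2,$$
*and the second integrand is nonnegative.*

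*If $\nabla\mathcal L$ is $H$-Lipschitz near $p$ and $0<h<2/H$, the length bound also holds for gradient descent with step size $h/\|\Sigma\|^2$, with constants that depend on $h$.*

The main point is that $C$ and $r$ do not depend on $\Sigma$. For comparison, applying the Łojasiewicz gradient inequality of $\mathcal L$ to Eq. 2 bounds the length of $w$ by a quantity that does not decay with $\sigma$. That bound does not even keep $v=\sigma w_f$ in the region where the inequality holds.

Our proof finds, for each $\Sigma$ and each small scale, a diagonal quadratic form that almost decreases along the flow. The condition numbers of these forms are uniformly bounded, because a subanalytic family of curves has only finitely many leading exponents.

## 5 DISCUSSION

**RQ1: What Determines the Strength of Starvation?** At a generic finite minimizer, the worst-case rate is set by the flatness of the shortcut's loss. A flatter minimum keeps the error signal alive longer, which lets the causal block move further. The rate $\sigma^{-2}$ survives every degeneracy milder than quartic, and no degeneracy brings it all the way to $\sigma^{-1}$.

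**RQ2: What Are the Boundaries of the Result?** Some hypothesis on the shortcut is necessary: for $\mathcal L=v^2+(c-1)^2$, we have $\ell_c=1$ at every capacity. Our hypothesis covers shortcuts that are perfectly predictive or that memorize the conflicting examples. It does not cover a residual error that the causal block can still reduce. The constants in Theorems 3.1 and 4.1 depend on the objective and are not explicit. We do not prove the rates of part (d) outside $Z_{\rm reg}$, and we do not treat stochastic gradients.

## 6 CONCLUSION

For subanalytic objectives, dynamic starvation follows from convergence of the shortcut alone to a local minimizer of the full objective. Additivity, isotropic curvature and persistent excitation can all be dropped. The optimal general exponent is $1$, and at generic minimizers of $C^2$ objectives the sharp rate is determined by the growth order of the loss.

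## REFERENCES

P.-A. Absil and K. Kurdyka. On the stable equilibrium points of gradient systems. *Systems & Control Letters*, 55, 2006.

Anonymous. Farsighted correction of shortcut learning: From dynamic starvation to confidence-gap optimization. Submitted to ICLR 2027, 2026.

E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67, 1988.

J. Bolte, A. Daniilidis, and A. Lewis. The Łojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems. *SIAM J. Optim.*, 17, 2007.

L. Chizat, E. Oyallon, and F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

F. Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.

D. D'Acunto and K. Kurdyka. Bounding the length of gradient trajectories. *Ann. Polon. Math.*, 127, 2021.

D. Davis, D. Drusvyatskiy, S. Kakade, and J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 20, 2020.

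L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 84, 1996.

F. Hoppensteadt. Singular perturbations on the infinite interval. *Trans. Amer. Math. Soc.*, 123, 1966.

C. Josz. Global convergence of the gradient method for functions definable in o-minimal structures. arXiv:2303.03534, 2023.

C. Josz and X. Li. Singular perturbation in heavy ball dynamics. arXiv:2407.15044, 2024.

K. Kurdyka, T. Mostowski, and A. Parusiński. Proof of the gradient conjecture of R. Thom. *Ann. of Math.*, 152, 2000.

T. LaBonte and V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.

J. Lim, S. Kim, and S.-M. Moon. Shortcut features as top eigenfunctions of NTK: A linear neural network case and more. *NeurIPS*, 2025.

K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

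C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic*, 68, 1994.

M. S. Nacson, S. Gunasekar, J. Lee, N. Srebro, and D. Soudry. Lexicographic and depth-sensitive margins in homogeneous and non-homogeneous deep models. *ICML*, 2019.

S. Oymak and M. Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? *ICML*, 2019.

M. Pezeshki, O. Kaba, Y. Bengio, A. Courville, D. Precup, and G. Lajoie. Gradient starvation: A learning proclivity in neural networks. *NeurIPS*, 2021.

## A RELATED WORK

**Kernel-based accounts.** Pezeshki et al. (2021) and Lim et al. (2025) study shortcuts with a frozen kernel. Anonymous (2026), from which we take the question and the two-block formulation, lets the kernel evolve under persistent excitation. Chizat et al. (2019, Theorems 2.4 and 2.5) obtain uniform-in-time lazy training under rank conditions. Oymak and Soltanolkotabi (2019) prove nearly shortest paths when the Jacobian is well conditioned. Proposition 3.4 is a blockwise form of this kind of potential argument.

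**Accounts beyond the kernel regime.** LaBonte and Muthukumar (2026) prove suppression of an XOR feature over a finite horizon in a two-layer ReLU network. They treat SGD and minority examples, which our results do not subsume. Nacson et al. (2019) study how depth affects limiting margins in sums of homogeneous models. Our proof of Proposition 3.3 adapts the normalized-margin argument of Lyu and Li (2020).

**Lengths of gradient trajectories.** For a fixed metric, finite length and stability near minima follow from Łojasiewicz inequalities (Absil and Kurdyka, 2006; Bolte et al., 2007; Josz, 2023). D'Acunto and Kurdyka (2021) bound lengths uniformly over a definable family, as long as the trajectory stays in a fixed bounded set. Lemma C.1 is a nonsmooth form of their argument. Comparing a function with its radial derivative through finitely many exponents is an idea of Kurdyka et al. (2000), and it motivates Lemma C.2. Classical singular perturbation theory on infinite intervals assumes asymptotic stability (Hoppensteadt, 1966). Josz and Li (2024) use definability instead to prove boundedness in the small-mass limit of the heavy ball.

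**This work.** The new step is to confine trajectories at the scale of their initial distance, uniformly over degenerating diagonal metrics. To our knowledge, neither Theorem 4.1 nor the rates derived from it appear in earlier work.

## B NOTATION AND BACKGROUND

*Definable* means globally subanalytic. The restrictions of $\mathcal L$ and $\partial\mathcal L$ to any bounded ball are definable. We use the following facts. For (F1)–(F3), see van den Dries and Miller (1996, Section 4). The finiteness in (F3) is due to Miller (1994).

- **(F1)** First-order formulas in definable sets give definable sets. A definable subset of $\mathbb R$ is a finite union of points and intervals. Every definable family of nonempty sets has a definable selection.
- **(F2)** For a definable family of curves there is $N_0$ such that each domain splits into finitely many points and at most $N_0$ open intervals, on which the curve is $C^1$ with monotone coordinates. A definable map is continuous outside a nowhere dense subset of its domain.
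- **(F3)** For a definable family of real functions of small $s>0$, there is a finite set of exponents such that each member $\varphi$ either vanishes for small $s$ or satisfies $\varphi(s)\sim\kappa s^a$, with $\kappa\ne0$ and $a$ in that set. In the second case $s\varphi'(s)/\varphi(s)\to a$. In particular, $s\varphi'(s)\to0$ if $\varphi$ is bounded.
- **(F4)** The map $\partial\mathcal L$ is locally bounded, with closed graph and nonempty convex values (Clarke, 1983). Along an absolutely continuous curve $x$, at almost every time, $\frac d{dt}\mathcal L(x)=\langle\zeta,\dot x\rangle$ for all $\zeta\in\partial\mathcal L(x)$ (Davis et al., 2020, Theorem 5.8).

Flows are absolutely continuous, and differential relations hold almost everywhere. Let $\mathbb B$ be the closed unit ball. For $p\in\mathbb R^d$ and $\lambda\in(0,1]^d$, put $\Lambda=\operatorname{diag}(\lambda)$ and
$$E(y)=E_{p,\lambda}(y)=\mathcal L(p+\Lambda y)-\mathcal L(p).$$
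Then $\partial E(y)=\Lambda\,\partial\mathcal L(p+\Lambda y)$. For $z$ in the interval $E(\mathbb B)$, define
$$m(z)=\inf\{\|\xi\|:y\in\mathbb B,\ E(y)=z,\ \xi\in\partial E(y)\}.$$

## C PROOFS

### C.1 Length Inside the Unit Ball

**Lemma C.1.** *For each bounded ball $Q$ there is $N\ge1$ such that $\int_{E(\mathbb B)}dz/m(z)\le N$ for all $p\in Q$ and $\lambda\in(0,1]^d$, where $1/0=\infty$.*

*Proof.* By (F1), choose $y\in\mathbb B$ and $\xi\in\partial E(y)$, definably in $(p,\lambda,\delta,z)$ for $\delta>0$, with $E(y)=z$ and $\|\xi\|<m(z)+\delta$. By (F2), $\int\|dy/dz\|\,dz\le2dN_0$, where $N_0$ does not depend on $(p,\lambda,\delta)$. By (F4),
$$1=\langle\xi,dy/dz\rangle\le(m(z)+\delta)\|dy/dz\|.$$
Hence $\int dz/(m+\delta)\le2dN_0$. Let $\delta\downarrow0$. □

We use the lemma as follows. Suppose a curve in $\mathbb B$ satisfies $-\frac d{dt}E(y)\ge\kappa\,m(E(y))\|\dot y\|$, with $\frac d{dt}E(y)<0$ wherever $\dot y\ne0$. By the substitution $z=E(y(t))$, its length is at most $\kappa^{-1}\int dz/m(z)$, integrated over the values it traverses. In particular, a gradient flow of $E$ has length at most $N$ while it stays in $\mathbb B$.

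### C.2 A Weighted Radial Inequality

Call $(b,\eta,r)\in(0,1]^3$ *admissible at $p$* if two conditions hold. First, $\mathcal L\ge\mathcal L(p)$ on $p+r\mathbb B$. Second, for each $\lambda\in(0,r]^d$ there is a diagonal matrix $W$ with diagonal entries in $[b,1]$ such that
$$\langle Wy,\xi\rangle\ge\tfrac b2E(y)-\eta\|\xi\|\qquad\text{for all }y\in\mathbb B,\ \xi\in\partial E(y).\tag{5}$$

**Lemma C.2.** *If $p$ is a local minimizer, there is $b\in(0,1]$ such that, for every $\eta\in(0,1]$, some triple $(b,\eta,r)$ is admissible at $p$.*

*Proof.* Fix $r_1\in(0,1]$ with $\mathcal L\ge\mathcal L(p)$ on $p+r_1\mathbb B$. Let $X_{b,\eta}$ be the set of $\lambda\in(0,r_1]^d$ for which no such $W$ satisfies Eq. 5. These sets form a definable family, so
$$\mathcal A=\{(b,\eta)\in(0,1]^2:0\in\overline{X_{b,\eta}}\}$$
is definable. It suffices to find $b$ with $(b,\eta)\notin\mathcal A$ for every $\eta$.

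**Step 1: Choice of $b$.** For $(b,\eta)\in\mathcal A$, the definable set $\{\max_i\lambda_i:\lambda\in X_{b,\eta}\}$ accumulates at $0$, so it contains an interval $(0,s_0)$. For $s$ in this set, select $\lambda(s)\in X_{b,\eta}$ with $\max_i\lambda_i(s)=s$, definably in $(b,\eta,s)$.

By (F3), $\lambda_i(s)\sim\kappa_is^{a_i}$ with $1\le a_i\le\bar a$, where $\bar a$ does not depend on $(b,\eta)$. Take $\bar a=1$ if $\mathcal A$ is empty. Now fix $b=1/\bar a$.

**Step 2: A Curve of Violations.** Suppose $(b,\eta)\in\mathcal A$ for some $\eta$. Take the corresponding curve $\lambda(s)$ and put $W=b\operatorname{diag}(a_1,\dots,a_d)$. Its diagonal entries lie in $[b,1]$. Since $\lambda(s)\in X_{b,\eta}$, we can definably select $y(s)\in\mathbb B$ and $\xi(s)\in\partial E_{p,\lambda(s)}(y(s))$ with
$$\langle Wy,\xi\rangle<\tfrac b2\varphi(s)-\eta\|\xi\|,\qquad\varphi(s)=\mathcal L(p+\Lambda(s)y(s))-\mathcal L(p).\tag{6}$$

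**Step 3: Differentiation Along the Curve.** Here primes denote $d/ds$. The curves are $C^1$ for small $s$, and (F4) gives
$$s\varphi'=\big\langle\xi,\ s\Lambda^{-1}\Lambda'y+sy'\big\rangle .$$
By (F3), $s\lambda_i'/\lambda_i\to a_i$ and $sy'\to0$. Therefore
$$b\,s\varphi'=\langle Wy,\xi\rangle+o(1)\|\xi\|.$$
Local minimality and Lipschitz continuity give $0\le\varphi(s)=O(s)$. So $\varphi$ either vanishes for small $s$ or has leading exponent at least $1$. In both cases $s\varphi'\ge\varphi/2$ for small $s$. Thus $\langle Wy,\xi\rangle\ge\frac b2\varphi-o(1)\|\xi\|$, which contradicts Eq. 6. □

### C.3 Proof of the Uniform Path Bound (Theorem 4.1)

Take $N$ from Lemma C.1 and $b$ from Lemma C.2. Write $d_0=\|w(0)-w^\star\|$.

**Case 1: Gradient Flow.** Put $\eta=b/(8N)$, and let $(b,\eta,r_1)$ be admissible. Set $r=r_1\sqrt b/2$. Since $\|\Sigma\|d_0<r$, we can choose $\rho>2d_0/\sqrt b$ with $\rho\|\Sigma\|\le r_1$.

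Put $\Lambda=\rho\Sigma$ and $y=(w-w^\star)/\rho$. Then $\dot y=-\rho^{-2}\xi$ with $\xi\in\partial E(y)$. Take $W$ from Eq. 5 and let $V(y)=\frac12\langle Wy,y\rangle$. We have $V(y(0))\le b/8$, and while $y\in\mathbb B$,
$$\dot V\le-\frac b{2\rho^2}E(y)+\eta\|\dot y\|.$$
Up to the first time that $\|y\|=1$, Lemma C.1 therefore gives
$$V(y(t))+\frac b{2\rho^2}\int_0^tE\le\frac b8+\eta N=\frac b4 .$$
Since $E\ge0$ on $\mathbb B$ and $V\ge b/2$ on the unit sphere, the flow never reaches the sphere. So $w$ has length at most $N\rho$, and $\int_0^\infty E\le\rho^2/2$. Letting $\rho\downarrow2d_0/\sqrt b$ proves both bounds, with
$$C=\max\{2N/\sqrt b,\ 2/b\},\qquad r=r_1\sqrt b/2.\tag{7}$$

**Case 2: Gradient Descent.** Put $\theta=1-hH/2\in(0,1)$ and $\eta=\theta b/(432N)$. Take an admissible $(b,\eta,r_1)$, shrinking $r_1$ so that $\nabla\mathcal L$ is $H$-Lipschitz on a neighborhood of $p+r_1\mathbb B$. Set $r=r_1\sqrt{\theta b}/6$, and choose $\rho>6d_0/\sqrt{\theta b}$ with $\rho\|\Sigma\|\le r_1$.

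Rescale as in Case 1. The iteration becomes $y_{j+1}=y_j+\delta_j$, where $\delta_j=-\alpha\xi_j$, $\xi_j=\nabla E(y_j)$ and $\alpha=h/\|\Lambda\|^2$. On $\mathbb B$, the gradient $\nabla E$ has Lipschitz constant $H'=H\|\Lambda\|^2$, so $\alpha H'=hH<2$. Also $\nabla E(0)=0$ and $\|y_0\|^2\le\theta b/36$.

Suppose inductively that $\|y_j\|\le1/3$ for $j\le n$. Then $\|y_{n+1}\|\le3\|y_n\|\le1$. The descent lemma gives $E(y_j)-E(y_{j+1})\ge\theta\alpha\|\xi_j\|^2$, and hence
$$\sum_{j\le n}\|\delta_j\|^2\le\alpha E(y_0)/\theta\le\|y_0\|^2/\theta .$$

On the initial fraction $\theta/4$ of the segment $[y_j,y_{j+1}]$, we have $\|\nabla E-\xi_j\|\le\|\xi_j\|/2$. Along this piece, $E$ decreases per unit length by at least $\|\xi_j\|/2\ge m(E)/3$. Its total decrease there is at most $\frac38\theta\alpha\|\xi_j\|^2$, which does not exceed the decrease over the full step. The pieces therefore traverse intervals of values with disjoint interiors. Lemma C.1 gives $\sum_{j\le n}\|\delta_j\|\le12N/\theta$.

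By Eq. 5, $V(y_{j+1})-V(y_j)\le\eta\|\delta_j\|+\frac12\|\delta_j\|^2$. Summing,
$$V(y_{n+1})\le(\|y_0\|^2+12\eta N)/\theta\le b/18 .$$
Thus $\|y_{n+1}\|\le1/3$, which completes the induction. The length of $w$ is at most $12N\rho/\theta$. Let $\rho\downarrow6d_0/\sqrt{\theta b}$. □

### C.4 Proof of Starvation Without Excitation (Theorem 3.1)

For $v^\star\in Z$, let $\mathcal E=\mathcal L-\mathcal L(v^\star,0)$ and
$$\Delta_{v^\star}(\tau)=\big(\|v(\tau)-v^\star\|^2+\sigma^2\|c(\tau)\|^2\big)^{1/2}.$$
With $\Sigma=\operatorname{diag}(\sigma I,I)$ and $p=(v^\star,0)$, we have $\Delta_{v^\star}=\|\Sigma\|\,\|w-w^\star\|$. Apply Theorem 4.1 from fast time $T$. Whenever $\Delta_{v^\star}(T)<r$, it gives
$$\int_T^\infty\big(\|v'\|^2+\sigma^2\|c'\|^2\big)^{1/2}d\tau\le C\Delta_{v^\star}(T),\qquad\int_T^\infty\mathcal E\,d\tau\le C\Delta_{v^\star}(T)^2.\tag{8}$$
In particular, the causal length after time $T$ is at most $C\Delta_{v^\star}(T)/\sigma$. Taking $T=0$ proves (a).

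**Step 1: Convergence on Bounded Intervals.** By (F4),
$$\int_0^\infty(\|v'\|^2+\sigma^2\|c'\|^2)\,d\tau\le\mathcal L(v_0,0).$$
On each $[0,T]$, the joint flows and their subgradients are therefore bounded uniformly in $\sigma$. So the causal length on $[0,T]$ is $O_T(\sigma^{-2})$.

Given joint flows with $\sigma_n\to\infty$, pass to a subsequence on which $(v,c)\to(\bar v,0)$ locally uniformly and the subgradients converge weakly in $L^2_{\rm loc}$. By (F4) and Mazur's lemma, the weak limit lies in $\partial\mathcal L(\bar v,0)$ almost everywhere. Hence $\bar v$ is a shortcut-only flow. If $\mathcal L$ is $C^2$, this flow is unique and no subsequence is needed.

**Step 2: Proof of (b).** Along such a subsequence, let $v^\star=\lim_{\tau\to\infty}\bar v(\tau)\in Z$. For fixed $T$, we have $\Delta_{v^\star}(T)\to\|\bar v(T)-v^\star\|$. For large $T$, Eq. 8 gives
$$\limsup_n\sigma_n\ell_c(\sigma_n)\le C\|\bar v(T)-v^\star\|.$$
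Let $T\to\infty$. Every sequence thus has a subsequence on which $\sigma\ell_c\to0$, which proves (b).

For gradient descent, let $\mathcal L$ be $C^1$, with gradient $H$-Lipschitz near $(v^\star,0)$, and use step size $h/\sigma^2$ with $h<2/H$. Part (a) is then the discrete case of Theorem 4.1. For (b), assume that the shortcut-only iteration with step size $h$ converges to $v^\star\in Z$. Over a fixed number of steps, the joint iterates converge to it by continuity, with causal length $O(\sigma^{-2})$. The argument above then applies unchanged.

**Step 3: Proof of (c).** Suppose $\|\bar v(\tau)-v^\star\|\le Ae^{-\mu\tau}$. Put $T=\mu^{-1}\log\sigma$ and $x=v-\bar v$. The Hessian at a local minimizer is positive semidefinite. So there is $\delta>0$ with $\nabla^2_{vv}\mathcal L(\cdot,0)\succeq-\frac\mu2I$ within distance $2\delta$ of $v^\star$. Choose $\tau_0$ after which $\|\bar v-v^\star\|\le\delta$.

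While $\|x\|+\|c\|\le\delta$, both flows lie in a fixed ball. Let $H$ bound $\|\nabla\mathcal L\|$ and $\|\nabla^2\mathcal L\|$ on that ball. Then $\|c(\tau)\|\le H\tau\sigma^{-2}$ and
$$\|x\|'\le a(\tau)\|x\|+H\|c\|,$$
where $a=H$ before $\tau_0$ and $a=\mu/2$ afterwards. For $\tau\le T$, Grönwall's inequality gives
$$\|x(\tau)\|\le e^{H\tau_0+\mu T/2}H^2T^2\sigma^{-2}=O(\sigma^{-3/2}\log^2\sigma).$$
For large $\sigma$, the condition $\|x\|+\|c\|\le\delta$ therefore persists up to $T$. Since $\nabla\mathcal L(v^\star,0)=0$, the causal length on $[0,T]$ is at most
$$H\sigma^{-2}\int_0^T\big(Ae^{-\mu\tau}+\|x\|+\|c\|\big)\,d\tau=O(\sigma^{-2}).$$
It follows that $\Delta_{v^\star}(T)=O(1/\sigma)$. By Eq. 8, the remaining causal length is also $O(\sigma^{-2})$.

**Step 4: The Set $Z_{\rm reg}$.** Let $Z_{\rm reg}$ consist of those $v^\star\in Z$ for which a single pair $(C,r)$ in the flow statement of Theorem 4.1 works at $(v,0)$ for all $v\in Z$ near $v^\star$. This set is open in $Z$.

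Within any bounded open ball, $Z$ is definable, and Lemma C.1 provides a single $N$. Admissibility is a definable condition. By Lemma C.2 and (F1), there are definable positive functions $b(v)$ and $r_1(v)$ such that $(b,b/(8N),r_1)$ is admissible at $(v,0)$. By (F2), they are continuous outside a nowhere dense subset of $Z$. By Eq. 7, every continuity point belongs to $Z_{\rm reg}$. So $Z_{\rm reg}$ is dense.

Near any $v^\star\in Z$, the set $Z$ equals $\{v:\mathcal E(v,0)=0\}$. Indeed, nearby zeros of $\mathcal E$ are local minimizers because $\mathcal E\ge0$ locally. Conversely, the constant path at a nearby local minimizer is a flow, so the second bound in Eq. 8 forces $\mathcal E=0$ there. Thus $Z$ is locally closed, and the Łojasiewicz distance inequality (Bierstone and Milman, 1988, Section 6) gives Eq. 3 for some $q$.

**Step 5: Local Estimates for (d).** Put $k=q/2\ge1$. Since $\mathcal E$ is $C^2$ and locally nonnegative, the descent lemma gives $\|\nabla\mathcal E\|=O(\sqrt{\mathcal E})$ near $(v^\star,0)$. Hence $\sqrt{\mathcal E}$ is Lipschitz there. With Eq. 3, this gives a ball $U$ about $(v^\star,0)$ on which
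$$\|\nabla\mathcal L\|\le C_1\sqrt{\mathcal E},\qquad\operatorname{dist}(v,Z)^k\le C_1\big(\sqrt{\mathcal E(v,c)}+\|c\|\big).\tag{9}$$
Shrink $U$ so that, for $(v,c)\in U$, a nearest point of $Z$ to $v$ exists, has $\mathcal E=0$, and admits the common constants $(C,r)$. Then Eq. 8 holds from points of $U$ with $\Delta_{v^\star}$ replaced by
$$\Delta=\big(\operatorname{dist}(v,Z)^2+\sigma^2\|c\|^2\big)^{1/2}.$$

Fix $r_0<\min\{r,1\}$ such that $(1+C)r_0$ is less than the radius of $U$. Choose $\tau_0$ with $\|\bar v(\tau_0)-v^\star\|<r_0$. For large $\sigma$, Step 1 gives $\Delta(\tau_0)\le\Delta_{v^\star}(\tau_0)<r_0$. By Eq. 8, the joint flow stays in $U$ after $\tau_0$.

**Step 6: Halving the Distance.** Choose $A$ with $C_1\sqrt{C/A}\le4^{-k}/2$, and set
$$r_j=2^{-j}r_0,\qquad\tau_{j+1}=\tau_j+Ar_j^{2-2k}.$$
Let $s_j$ be the causal length up to time $\tau_j$. Then $s_0=O(\sigma^{-2})$ and $\|c(\tau_j)\|\le s_j$.

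Suppose $\Delta(\tau_j)\le r_j$. Then $\int_{\tau_j}^\infty\mathcal E\le Cr_j^2$. Monotonicity of $\mathcal E$, Eq. 9 and the Cauchy–Schwarz inequality give
$$\mathcal E(\tau_{j+1})\le Cr_j^{2k}/A,\qquad s_{j+1}-s_j\le C_1\sqrt{AC}\,\sigma^{-2}r_j^{2-k}.\tag{10}$$
By Eq. 9, $\operatorname{dist}(v(\tau_{j+1}),Z)^k\le\frac12(r_j/4)^k+C_1s_{j+1}$. Consequently $\Delta(\tau_{j+1})\le r_{j+1}$, provided that
$$s_{j+1}\le\varepsilon_0\min\{r_j^k,\ r_j/\sigma\},\qquad\varepsilon_0=\min\{1/4,\ 4^{-k}/(2C_1)\}.\tag{11}$$

**Step 7: Summation.** Write $R=R_q(\sigma)$. In all three cases, $\sigma R\to0$ and $(\sigma R)^k\ge R$ for large $\sigma$. For a constant $K\ge1$ and large $\sigma$, define $J\ge0$ by $r_{J+1}\le K\sigma R<r_J$. Then
$$s_0+C_1\sqrt{AC}\,\sigma^{-2}\sum_{j\le J}r_j^{2-k}\le C_2R,\tag{12}$$
with $C_2$ independent of $K$ and $\sigma$. Indeed, since $r_J>\sigma R$, the sum is $O(1)$ for $k<2$ and $O(\log\sigma)$ for $k=2$. For $k>2$ it is $O((\sigma R)^{2-k})$, and $(\sigma R)^{2-k}=\sigma^2R$.

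Take $K=\max\{1,C_2/\varepsilon_0\}$. For $j\le J$, we have $\varepsilon_0\min\{r_j^k,r_j/\sigma\}\ge\varepsilon_0KR\ge C_2R$. By induction, Eqs. 10 and 12 imply Eq. 11 for every $j\le J$. Hence $\Delta(\tau_{J+1})\le r_{J+1}$, and Eq. 8 gives
$$\ell_c\le s_{J+1}+Cr_{J+1}/\sigma\le(C_2+CK)R.\qquad\square$$

### C.5 Proof of Sharpness (Proposition 3.2)

**Part (i).** Take $v_0=1$ and $\mathcal L=\frac12g^2$. Here $g=v+c$ for $k=1$, and $g=|v|^k+c$ for rational $k\ge2$. Then $Z=Z_{\rm reg}=\{0\}$, the shortcut-only flow converges to $0$, and Eq. 3 holds for every $q\ge2k$.

Along the joint flow, $g'=-(k^2|v|^{2k-2}+\sigma^{-2})g$. So $g$ stays positive and tends to $0$. It follows that $c$ decreases, while $v$ stays positive and decreases to a limit $v_\infty$ with $v_\infty^k=-c(\infty)=\ell_c$. Integrating $dc/dv=\sigma^{-2}/(kv^{k-1})$ gives
$$\ell_c=v_\infty^k=\frac1{k\sigma^2}\int_{v_\infty}^1s^{1-k}\,ds.$$

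- For $k=1$, $\ell_c=1/(1+\sigma^2)$. This covers $2\le q<4$.
- For $k=2$, $4\sigma^2\ell_c=\log(1/\ell_c)$, so $\ell_c\sim(\log\sigma)/(2\sigma^2)$.
- For $k>2$, $v_\infty^{2k-2}\sim1/(k(k-2)\sigma^2)$, so $\ell_c=\Theta(\sigma^{-k/(k-1)})=\Theta(R_{2k}(\sigma))$.

Finally, $k/(k-1)\to1$ as $k\to\infty$.

**Part (ii).** Let $\chi$ be a smooth bump function supported in $(2/3,4/3)$ and equal to $1$ on $[3/4,5/4]$. The function $\psi(x)=\sum_{n\ge1}e^{-2^n}\chi(2^nx)$ is smooth and vanishes to infinite order at $0$. It is a positive constant on each interval $I_n=2^{-n}[3/4,5/4]$. Take
$$\mathcal L=\tfrac12(v+c_1)^2+\tfrac12\psi(c_1)^2(c_2-1)^2,\qquad v_0=-1,\qquad\sigma_n^2=2^n-1.$$
The shortcut-only loss is $v^2/2$, so its flow converges exponentially to zero loss.

Work in the original time $t$, and note that $c_2$ stays in $[0,1]$. Put
$$Y=v+c_1,\qquad X=c_1-2^{-n}Y,\qquad P=\psi(c_1)\psi'(c_1)(c_2-1)^2.$$
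Then $Y(0)=-1$, $X(0)=2^{-n}$, and
$$\dot Y=-2^nY-P,\qquad\dot X=-(1-2^{-n})P.$$
While $|c_1|\le3\cdot2^{-n}$, we have $|P|\le\varepsilon_n$ with $\varepsilon_n=o(2^{-n})$. For $t\le1$, this gives $|X-2^{-n}|\le\varepsilon_n$ and $|Y|\le e^{-2^nt}+\varepsilon_n$. Since $c_1=X+2^{-n}Y$, the bound on $c_1$ persists up to $t=1$ for large $n$.

At $t=1$, we have $X=2^{-n}(1+o(1))$ and $Y=o(1)$. While $c_1\in I_n$, we have $P=0$, so $X$ is constant and $|Y|$ does not increase. Hence $c_1$ stays in the interior of $I_n$ for all $t\ge1$. There $\dot c_2$ is a positive constant times $1-c_2$. Thus $c_2\to1$ and $\ell_c(\sigma_n)\ge1$. □

### C.6 Proof of Permanent Starvation under Cross-Entropy (Proposition 3.3)

**Step 1: A Smoothed Margin.** Let $M$ bound every $|G_{ij}|$ and the norm of every subgradient of $G_{ij}$ on $\{\|c\|\le1\}$. Let $\pi_{ij}>0$ be minus the derivative of Eq. 4 with respect to the margin $F_{ij}+G_{ij}$. Writing $\mathcal L_i$ for the $i$-th summand, put
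$$S=\sum_{i,j}\pi_{ij}=\sum_i(1-e^{-\mathcal L_i})\ge1-e^{-\mathcal L},\qquad\nu=-\log(e^{\mathcal L}-1)-M.$$
Every margin is at least $-\log(e^{\mathcal L}-1)$. So $F_{ij}\ge\nu$ while $\|c\|\le1$. Moreover,
$$\nu'=-\mathcal L'/(1-e^{-\mathcal L})\ge\|v'\|^2/S.$$

**Step 2: Integrability of the Error Signal.** Suppose $\nu_0=\nu(T)>0$, and consider times after $T$ for as long as $\|c\|\le1$. Then $\rho=\|v\|$ is positive, because $F_{ij}\ge\nu_0$. By Clarke's chain rule, $v'\in\sum\pi_{ij}\partial F_{ij}(v)$ and $\|c'\|\le\sigma^{-2}MS$.

Euler's identity $\langle\xi,v\rangle=DF_{ij}(v)$ holds for all $\xi\in\partial F_{ij}(v)$, since it passes to limits and convex combinations of gradients. Therefore $\rho'\ge D\nu S/\rho$, and
$$\nu'\ge\frac{(\rho')^2}{S}\ge\frac{D\nu\rho'}{\rho}\ge\frac{D^2\nu^2S}{\rho^2}.$$
The inequality $\nu'\ge D\nu\rho'/\rho$ gives $\rho\le\rho(T)(\nu/\nu_0)^{1/D}$. Since $D>2$, the last bound then gives
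$$\int S\,d\tau\le\frac{\rho(T)^2}{D^2\nu_0^{2/D}}\int_{\nu_0}^\infty\nu^{2/D-2}\,d\nu=\frac{\rho(T)^2}{D(D-2)\nu_0}.\tag{13}$$

**Step 3: Conclusion.** Given $\sigma_n\to\infty$, pass to a subsequence converging to a shortcut-only flow, as in Step 1 of Appendix C.4. The loss of that flow tends to zero. So there is a fixed $T$ at which, for large $n$, we have $\nu(T)\ge1$ and $\rho(T)=O(1)$, and the causal length so far is $O(\sigma_n^{-2})$.

By Eq. 13, the further causal length before $\|c\|$ reaches $1$ is $O(\sigma_n^{-2})$. Hence $\|c\|$ never reaches $1$ for large $n$, and $\sigma_n^2\ell_c$ is bounded along the subsequence. The sequence was arbitrary, so $\ell_c=O(\sigma^{-2})$.

For $D\in\{1,2\}$, take $\mathcal L=\log(1+e^{-v^D-c})$ and $v_0=1$. Then $v'=Dv^{D-1}S$ and $c'=\sigma^{-2}S$. This gives $c=\sigma^{-2}(v-1)$ for $D=1$ and $c=\frac12\sigma^{-2}\log v$ for $D=2$. If $v$ were bounded, then $S$ and $v'$ would be bounded below by a positive constant, a contradiction. So $v\to\infty$ and $c\to\infty$. The same reasoning with $c\equiv0$ shows that the shortcut-only loss tends to zero. □

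### C.7 Proof of the Explicit Bound (Proposition 3.4)

The kernel equals $J_fJ_f^\top+J_cJ_c^\top$ for any partition of the parameters, so additivity is not needed. Put $P=\|g\|$ in the isotropic case, and $P=\sqrt{2\beta(\Phi-\inf\Phi)}$ in the other case. In both cases $P\le\|g\|$, and the flow is stationary once $P=0$. While $P>0$, differentiation gives
$$-\dot P\ge\beta(\hat\kappa_f+\hat\kappa_c)\|g\|.$$
Therefore
$$\|\dot w_c\|=\sqrt{\hat\kappa_c}\,\|g\|\le\frac{-\dot P}{\beta}\cdot\frac{\sqrt{\hat\kappa_c}}{\kappa_f+\hat\kappa_c}.$$
Integrate, and use $\kappa_f+\hat\kappa_c\ge2\sqrt{\kappa_f\hat\kappa_c}$ for the last inequality. □

It remains to verify the inclusion stated in Section 3.3. Suppose the DST hypotheses hold on $[0,\infty)$ for all large $\sigma$, with $\kappa_f=\kappa\sigma^2$ and fixed $\kappa,\beta>0$. In fast time, $\|g(\tau)\|\le\|g(0)\|e^{-\beta\kappa\tau}$. The computation above, applied to $w_f$, bounds the length of $v$ after time $\tau$ by $\|g(\tau)\|/(\beta\sqrt\kappa)$. Both estimates pass to the limit in Step 1 of Appendix C.4. The shortcut-only flow therefore converges exponentially to a point where $g=0$. By convexity of $\Phi$, this point is a global minimizer, so Theorem 3.1(c) applies.
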